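# A semiparametric mixture model with unknown recombination fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a backcross, the distribution of a trait in each of the two marker classes is a mixture of two genotype distributions, with weights set by the recombination fraction $r<1/2$. We assume only that the genotype distributions are distinct, have no atoms, and differ by location and positive scale. We show that one marker then determines $r$ and both distributions, without moment, symmetry or tail conditions. If negative scale factors are admitted, $r$ remains identifiable unless a reflection exchanges the marker classes. Two unequal mixing rates are also identifiable when the scale is positive and the support is unbounded in both directions. For the backcross with positive scale and a compact parameter set, a kernel estimator with fixed bandwidth is consistent, and asymptotically normal at interior points. Over weakly compact classes of atomless shapes containing certain normal mixtures, the minimax risk for $r$ at a small genetic effect $\varepsilon$ has exact order $\min(1,n^{-1/2}\varepsilon^{-3})$.

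*MSC 2020 subject classification:* Primary 62G05, 62G20; secondary 62G10, 62P10.

*Keywords:* identifiability, label noise, minimax rate, mixture model, quantitative trait locus, shape invariance.

## 1 Introduction

The question studied here arises in gene mapping, although it applies to any two samples with partly interchanged labels. A *quantitative trait locus* (QTL) is a gene that influences a measured trait. Its genotype is hidden, and one records instead the genotype at a *marker*. In a backcross both genotypes take two values, and they disagree with probability $r$, the *recombination fraction*, which measures the distance between the loci.

The difference between the means of the marker classes is $1-2r$ times the effect of the QTL. Means therefore cannot distinguish a weak gene near the marker from a strong gene far away. The usual remedies are a normal likelihood or further markers; see Doerge, Zeng and Weir (1997).

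San Cristobal-Gaudy and Gijbels (n.d.) replaced normality by *shape invariance*: the genotype distributions are unknown, but one is an affine image of the other. They treat the mixing proportions as known and estimate from the individuals whose genotype is taken as certain. For a single marker this amounts to setting $r=0$. We ask whether that approximation is needed. **Does shape invariance itself reveal the distance from the marker to the gene?**

The closest results concern a pure shift. Chen, Hu and Lewbel (2009) identify a regression with a misclassified discrete regressor and an independent additive error. Gassiat and Rousseau (2016) identify translation mixtures with dependent labels and arbitrary noise. In those models the unknown shape cancels from a ratio of characteristic functions, which no longer happens when the scales differ.

Other work imposes different restrictions. Chen, Hu and Lewbel (2008) require errors with zero third moment. Blanchard *et al.* (2016) require that neither component contain a positive fraction of the other, which already fails for normal laws with unequal variances. Jochmans, Henry and Salanié (2017) restrict the tails. A parametric density ratio is used by Zou, Fine and Yandell (2002) with known proportions, and by Zhang, Tian and Li (2026) with unknown ones. We know of no earlier result for an arbitrary shape with unknown location, scale and mixing rate.

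For distinct atomless components and positive scale, the answer to the question is yes. Under negative scale, which San Cristobal-Gaudy and Gijbels allow, reflections are the only exception. The proof compares the distances between pairs of observations at all scales at once.

Section 2 sets out the model and the estimator, and Section 3 proves identifiability. Sections 4 and 5 treat consistency and asymptotic normality. Section 6 concerns tests and shows that the dependence of the rate on the effect size is optimal. Section 7 lists what remains open.

## 2 Comparison of two distributions observed through a marker

Write $T\nu$ for the image of a measure $\nu$ under a map $T$, and $\nu(x)=\nu((-\infty,x])$. Let $T_\theta x=\theta_1+\theta_2x$ with $\theta_2\ne0$. A *reflection* is such a map with $\theta_2=-1$.

Conditionally on the marker genotypes, we observe two independent i.i.d. samples of sizes $n_0,n_1\ge1$, with $n=n_0+n_1$ and $n_j/n\to\alpha_j>0$. Their laws are

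$$F_0=(1-r)G_1+rG_2,\qquad F_1=rG_1+(1-r)G_2,\qquad G_2=T_\theta G_1. \tag{2.1}$$

Throughout we assume the following.

- The recombination fraction satisfies $0\le r<1/2$.
- The probability measure $G_1$ has no atoms, and $G_1\ne G_2$.

Put $\bar F=(F_0+F_1)/2$, $\Delta=(F_1-F_0)/2\neq0$ and $\tau=1/(1-2r)$. Then $G_1=\bar F-\tau\Delta$ and $G_2=\bar F+\tau\Delta$. Hence the signed measure

$$R(\tau,\theta)=(\bar F+\tau\Delta)-T_\theta(\bar F-\tau\Delta) \tag{2.2}$$

vanishes at the true value $\beta_0=(\tau_0,\theta_0)$ of $\beta=(\tau,\theta)$.

Let $K_h$ be the $N(0,h^2)$ density, with $h>0$ fixed. Let $w$ be a positive probability density with all moments finite. We regard a signed measure or tempered distribution $\nu$ as the element $K_h*\nu$ of $L^2(w)$, and write

$$\langle\nu,\nu'\rangle=\int(K_h*\nu)(K_h*\nu')\,w,\qquad \|\nu\|^2=\langle\nu,\nu\rangle .$$

Convolution with $K_h$ is injective, so $\|\nu\|=0$ only if $\nu=0$. Let $\hat R$ be (2.2) computed from the empirical measures $\hat F_0,\hat F_1$. For a parameter set $I\times\Theta$, specified in Section 4, define

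$$\hat\beta=(\hat\tau,\hat\theta)=\underset{\beta\in I\times\Theta}{\operatorname{Argmin}}\ \|\hat R(\beta)\|^2,\qquad \hat r=\tfrac12(1-1/\hat\tau), \tag{2.3}$$

taking any measurable minimiser.

This adapts the loss of Härdle and Marron (1990) and of San Cristobal-Gaudy and Gijbels by adding the parameter $\tau$. Smoothing the identity $R(\beta_0)=0$ creates no bias, so $h$ need not tend to zero. The same observation underlies the two-sample tests of Anderson, Hall and Titterington (1994).

We shall often use the following fact, valid for a nonzero atomless finite signed measure $\nu$ and an increasing affine map $T$:

$$T\nu=\nu\quad\Longrightarrow\quad T=\mathrm{id}. \tag{2.4}$$

Indeed, $|\nu|$ is then invariant too. If $T\ne\mathrm{id}$, the iterates of $T$ or of $T^{-1}$ send all points but at most one to infinity, so $|\nu|$ vanishes on compact sets.

## 3 Identifiability of the recombination fraction

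**THEOREM 1.** *Let $(F_0,F_1)$ satisfy (2.1) under the above assumptions.*

*(a) There is at most one representation $(r,\theta,G_1)$ with $\theta_2>0$.*

*(b) Let both signs of $\theta_2$ be admitted. If no reflection exchanges $F_0$ and $F_1$, then $r$, $G_1$ and $G_2$ are unique. If a reflection does exchange them, the compatible values of $r$ form the interval $[0,r^*]$, where $r^*=\operatorname{ess\,inf}\,dF_0/d(F_0+F_1)$.*

Two normal laws with equal variances fall under the exception in (b). The restriction $\theta_2>0$ therefore matters in the most familiar case.

**Proof of Theorem 1.** Call $(t,T)$ a *solution* if $t>0$, $T$ is an invertible affine map, and

$$\bar F+t\Delta=T(\bar F-t\Delta).$$

We do not require $\bar F\pm t\Delta$ to be nonnegative, because the minimisation in (2.3) does not. Two lemmas are needed. The second is the known translation argument mentioned in Section 1, stated for signed measures.

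**LEMMA 1.** *If $(t,S)$ and $(t',T)$ are solutions with $t<t'$, then the slopes of $S$ and $T$ both have absolute value one.*

**LEMMA 2.** *Let $\nu$ be a finite signed measure of nonzero total mass, $T$ the translation by $\delta\neq0$, and $a<b$ real numbers. The measures $(1-a)\nu+aT\nu$ and $(1-b)\nu+bT\nu$ determine $a$, $b$, $\delta$ and $\nu$.*

Consider two solutions $(t,S)$ and $(t',T)$ with increasing maps. If $t\ne t'$, Lemma 1 shows that both maps are translations, and they are nontrivial since $\Delta\ne0$. The pair $(F_0,F_1)$ has the form in Lemma 2 with $\nu=\bar F-t\Delta$ and $a=1-b=(1-1/t)/2$, and likewise with $t'$. This forces $t=t'$. Then (2.4) gives $S=T$. Thus

$$\text{there is at most one solution with an increasing map,} \tag{3.1}$$

which proves (a).

Suppose now that two representations have different values of $r$. By Lemma 1 and (3.1), one of their maps is a reflection $S$. Being an involution, $S$ exchanges the corresponding measures $\bar F\pm t\Delta$. Hence $S\bar F=\bar F$ and $S\Delta=-\Delta$, so $S$ exchanges $F_0$ and $F_1$.

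Conversely, for such a reflection $(t,S)$ is a solution for every $t>0$. A value $r$ is then compatible exactly when $(1-r)F_0-rF_1$ and its mirror image are nonnegative, that is, when $r\le r^*$. □

**Proof of Lemma 1.** For an atomless finite signed measure $\nu$, put

$$\psi_\nu(u)=\iint\exp\{-e^{2u}(x-y)^2\}\,d\nu(x)\,d\nu(y).$$

This function is bounded and continuous. By dominated convergence it tends to $\nu(\mathbb R)^2$ at $-\infty$ and to $0$ at $+\infty$. An affine map of slope $\lambda$ changes it into $\psi_\nu(u+\log|\lambda|)$. Moreover

$$\psi_{\bar F+s\Delta}=a+2sb+s^2c,$$

where $a,b,c$ are functions of $u$ alone. The function $c=\psi_\Delta$ is strictly positive, because the Gaussian kernel has a positive Fourier transform and $\Delta\ne0$.

Let $m$ and $l$ be the logarithms of the absolute slopes of $S$ and $T$. Set

$$\Psi=\psi_{\bar F-t\Delta},\qquad\Phi=\psi_{\bar F-t'\Delta},\qquad\rho=t/t',\qquad q=(1-\rho)/2 .$$

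The two solutions give $\Psi(u+m)-\Psi(u)=4tb(u)$ and $\Phi(u+l)-\Phi(u)=4t'b(u)$. It follows that

$$\int_u^{u+m}\Psi-\rho\int_u^{u+l}\Phi$$

has derivative zero. Its limit is $0$ at $+\infty$ and $m-\rho l$ at $-\infty$. So it vanishes identically, and $m=\rho l$.

It remains to exclude $l\ne0$. In that case division by $m$ gives

$$E\Psi(u+mU)=E\Phi(u+lU), \tag{3.2}$$

with $U$ uniform on $[0,1]$. The quadratic expansion also gives

$$\Psi(u)=(1-q)\Phi(u)+q\Phi(u+l)-(t'^2-t^2)c(u).$$

Let $B$ be Bernoulli with mean $q$ and independent of $U$. Substituting in (3.2),

$$(t'^2-t^2)\,Ec(u+mU)=E\Phi(u+mU+lB)-E\Phi(u+lU). \tag{3.3}$$

Integrate over $[-N,N]$. As $N\to\infty$,

$$\int_{-N}^N\{\Phi(u+y)-\Phi(u)\}\,du\longrightarrow-y$$

uniformly for bounded $y$. The integral of the right side of (3.3) therefore tends to $-(m/2+ql-l/2)=0$. The integral of the left side is positive and increases with $N$. This contradiction shows that $l=m=0$. □

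**Proof of Lemma 2.** For small $\omega\ne0$, divide the Fourier transform of the first measure by that of the second minus the first. The transform of $\nu$ cancels and leaves

$$\frac1{b-a}\Big(a+\frac1{e^{i\delta\omega}-1}\Big)=\frac1{b-a}\Big(\frac1{i\delta\omega}+a-\frac12+\frac{i\delta\omega}{12}+O(\omega^3)\Big).$$

The product of the coefficients of $\omega^{-1}$ and $\omega$ determines $b-a>0$. One then reads off $\delta$ and $a$, and recovers $\nu$ by linear inversion. □

When the scales differ, a logarithmic moment yields an explicit formula. Let $m_{jk}=E\log|X-X'|$ for independent $X\sim F_j$ and $X'\sim F_k$. Let $s_j^2$ be the variance of $\log|X-X'|$ when both variables have law $F_j$.

**PROPOSITION 1.** *Suppose that $|\theta_2|\ne1$ and $\iint\log^2|x-y|\,d\bar F\,d\bar F<\infty$. Then*

$$\frac1{(1-2r)^2}=1+\frac{2(s_0^2-s_1^2)}{(m_{11}-m_{00})(2m_{01}-m_{00}-m_{11})},$$

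*and the denominator is not zero.*

**Proof of Proposition 1.** For $k=1,2$, write the integral of $\log^k|x-y|$ against $(\bar F+t\Delta)^{\otimes2}$ as $P_k(t)=A_k+B_kt+C_kt^2$. Here $2B_1=m_{11}-m_{00}$ and $4C_1=m_{00}-2m_{01}+m_{11}$. With $V=P_2-P_1^2$,

$$V(t)-V(-t)=2t\{B_2-2B_1(A_1+C_1t^2)\}.$$

The map $T_\theta$ adds $\log|\theta_2|$ to $\log|x-y|$. Hence $V(\tau)=V(-\tau)$ and $2\tau B_1=\log|\theta_2|\ne0$. Taking $t=1$ now gives $s_1^2-s_0^2=4B_1C_1(\tau^2-1)$. Finally, Frullani's identity

$$\log|z|=\int\{\exp(-e^{2u})-\exp(-e^{2u}z^2)\}\,du$$

and Fubini's theorem give $C_1=-\int\psi_\Delta<0$. □

Outside a backcross the two classes may be contaminated at different rates:

$$F_0=(1-\pi_0)G_1+\pi_0G_2,\qquad F_1=\pi_1G_1+(1-\pi_1)G_2,\qquad G_2=T_\theta G_1, \tag{3.4}$$

where $\pi_0,\pi_1\ge0$ and $\pi_0+\pi_1<1$. As before, $G_1$ is atomless and $G_1\neq G_2$.

**THEOREM 2.** *If the support of $\bar F$ is unbounded above and below, there is at most one representation (3.4) with $\theta_2>0$.*

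**Proof of Theorem 2.** Take two representations $(G_1,G_2,T)$ and $(G_1',G_2',T')$. The four laws lie on the line $\{\bar F+t\Delta\}$, and both $G_2-G_1$ and $G_2'-G_1'$ are positive multiples of $\Delta$. The maps are increasing, so each of the four laws is unbounded in both directions.

The function $D(x)=F_0(x)-F_1(x)$ is a positive multiple of $G_1(x)-G_1(T^{-1}x)$. It is therefore nonnegative where $Tx\ge x$ and nonpositive where $Tx\le x$. It cannot vanish on a whole half-line, since iteration would then make the corresponding tail of $G_1$ zero. The same statements hold for $T'$.

If $D$ has constant sign, both maps are translations and Lemma 2 applies. Otherwise they have fixed points $c$ and $c'$. After exchanging the labels of both the classes and the genotypes if necessary, both slopes exceed one. If $c=c'$, restrict all measures to $(c,\infty)$, transform by $\log(x-c)$, and apply Lemma 2. The rates and the slopes then agree, and so do the representations.

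It remains to exclude, say, $c<c'$. In that case $D=0$ on $[c,c']$, so $G_1(c')=G_1(T^{-k}c')\to G_1(c)$. Thus no measure on the line charges $(c,c')$. For each of the four laws, take the largest open interval of zero mass containing $(c,c')$, and call these bounded intervals $J_1,J_2,J_1',J_2'$. The images of $(c,c')$ under $T$ and $T'$ contain $(c,c')$, so $J_2=TJ_1$ and $J_2'=T'J_1'$.

The right endpoint $\ell$ of $J_1$ satisfies $c<\ell<T\ell$ and hence lies in $J_2$. Therefore $G_1(J_2)>0=G_2(J_2)$, and $G_2$ is the last nonnegative measure on the line in the direction $\Delta$. The left endpoint $\ell'$ of $J_1'$ lies in $J_2'$, so $G_2'$ has the same property. Consequently $G_2=G_2'$ and $J_2=J_2'$.

On this common interval, which contains $[\ell',\ell]$, the measure $G_1'$ is a positive multiple of $G_1$. Hence $J_1=J_1'=(\ell',\ell)$. The increasing affine maps $T$ and $T'$ send this interval onto the same interval. So $T=T'$, contradicting $c\ne c'$. □

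The restrictions in Theorem 2 cannot simply be removed.

*Example 1.* Let $G$ be atomless and self-similar, with $G=\frac12SG+\frac12S'G$ for increasing affine maps $S\ne S'$. The pair $(F_0,F_1)=(G,S'G)$ has representations with $(\pi_0,\pi_1)=(0,0)$ and with $(1/2,0)$. The uniform law is a bounded instance.

For an instance on a half-line, let $N_0,N_1,\dots$ be independent with $P(N_k=i)=2^{-i-1}$ for $i\ge0$. The law of $\sum_k2^{-k}N_k$ is self-similar for $Sx=x/2$ and $S'x=x+1$. It is atomless by Lévy's criterion: a convergent series of independent discrete variables has no atoms if the product of their largest point masses is zero.

*Example 2.* Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $1/3$, independent of $N_0$. Let $G_1$ be the law of

$$X=-N_0/2+\sum_{k\ge1}(-2)^{-k}(1-B_k/2),$$

which is again atomless, and let $G_2$ be the law of $-2X$. With $z=e^{i\omega}$, their characteristic functions satisfy

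$$3(2-z)\varphi_2=z(2+e^{-i\omega/2})(2-e^{-i\omega/2})\varphi_1=(4z-1)\varphi_1 .$$

Thus $F_1=(G_1+6G_2)/7$ is the unit translate of $F_0=(4G_1+3G_2)/7$, and the rates $(3/7,1/7)$ and $(0,0)$ are both compatible.

Here $G_1$ is unbounded only below and $G_2$ only above, so they are the endpoints of the nonnegative part of their line. A reflection exchanging $F_0$ and $F_1$ would exchange these endpoints and force $3/7=1/7$. So Theorem 2 fails for negative scale, and Theorem 1(b) fails if the known ratio $\pi_0:\pi_1=1:1$ is replaced by $3:1$.

## 4 Consistency and rate of the estimate

We return to (2.1). For an affine function $\xi(x)=\xi_1+\xi_2x$, let $e^{\xi}$ be the time-one map of the equation $\dot x=\xi(x)$. Its slope is $e^{\xi_2}$ and its intercept is $\xi_1\int_0^1e^{t\xi_2}dt$. This parametrises the increasing affine maps diffeomorphically by $\mathbb R^2$.

If $T_\theta=e^\xi$, we call $\varepsilon=(\xi_1^2+\xi_2^2)^{1/2}$ the *effect size*. On compact sets it is comparable to $|\theta_1|+|\theta_2-1|$. We also write $D_\xi\nu=-(\xi\nu)'$, so that the $k$th derivative of $t\mapsto e^{t\xi}\nu$ at zero is $D_\xi^k\nu$.

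The assumptions are as follows.

- $I\subset(0,\infty)$ is a compact interval, $\Theta\subset\mathbb R\times(0,\infty)$ is compact, and $\beta_0\in I\times\Theta$.
- $G_1$ belongs to a weakly compact set $\mathcal G$ of atomless laws. Any single atomless law forms such a set.

**THEOREM 3.** *Under these assumptions $\hat\beta\to\beta_0$ almost surely. If $\varepsilon$ is the true effect size, then*

$$E|\hat r-r_0|\le\frac{C}{\sqrt n\,\varepsilon^3},\qquad E|\hat\theta-\theta_0|\le\frac C{\sqrt n\,\varepsilon^2},$$

*where $C$ depends only on $\mathcal G,I,\Theta,h,w$ and a lower bound for the $n_j/n$.*

**Proof of Theorem 3.** We have $(K_h*R(\beta))(y)=\sum_j\int\zeta_j(x,y;\beta)\,dF_j(x)$, where

$$\begin{aligned}\zeta_0&=\tfrac{1-\tau}2K_h(y-x)-\tfrac{1+\tau}2K_h(y-T_\theta x),\\ \zeta_1&=\tfrac{1+\tau}2K_h(y-x)-\tfrac{1-\tau}2K_h(y-T_\theta x).\end{aligned}\tag{4.1}$$

Substitute $x=(y-\theta_1-z)/\theta_2$, where $z=y-T_\theta x$. This shows that every $\theta$-derivative of order $k$ of $K_h(y-T_\theta x)$ has supremum and total variation in $x$ at most $C_k(1+|y|)^k$, locally uniformly in $\theta$.

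It follows that $\theta\mapsto T_\theta G$ is infinitely differentiable in the norm $\|\cdot\|$. Its derivatives are jointly continuous in $(\theta,G)$ for the weak topology, and are bounded uniformly in $G$ on compact sets of $\theta$. Integration by parts also gives

$$\sup_{I\times\Theta}\big(\|\hat R-R\|+\|\nabla\hat R-\nabla R\|\big)\le Ce_n,\qquad e_n=\sum_j\sup_x|\hat F_j(x)-F_j(x)|. \tag{4.2}$$

The inequality $P(\sup|\hat F_j-F_j|>s)\le2e^{-2n_js^2}$ (Massart, 1990) shows that $e_n\to0$ almost surely and $Ee_n\le Cn^{-1/2}$. Since $\|\hat R(\hat\beta)\|\le\|\hat R(\beta_0)\|$ and $R(\beta_0)=0$, (4.2) yields $\|R(\hat\beta)\|\le2Ce_n$. The theorem is then a consequence of the next lemma.

**LEMMA 3.** *Write $T_{\theta_0}=e^{\xi_0}$, $T_\theta=e^\xi$, $\kappa=\tau/\tau_0$ and $\eta=\xi-\kappa\xi_0$. There is $c>0$ such that, for all admissible true values and all $\beta\in I\times\Theta$,*

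$$\|R(\beta)\|\ge c\,(\varepsilon^3|\kappa-1|+|\eta|).$$

Indeed, it gives $|\hat\kappa-1|\le Ce_n\varepsilon^{-3}$ and $|\hat\xi-\xi_0|\le|\hat\eta|+\varepsilon|\hat\kappa-1|\le Ce_n\varepsilon^{-2}$. □

Lemma 3 rests on an infinitesimal counterpart of Theorem 1.

**LEMMA 4.** *Let $G$ be an atomless probability measure and $v\ne0$ an affine function. The linear map $\eta\mapsto D_\eta G$ on affine functions is injective, and its range contains neither $e^vG-e^{-v}G$ nor $D_v^3G$.*

**Proof of Lemma 3.** Write $G=G_1$, $T=T_\theta$, $T_0=T_{\theta_0}$ and $\xi_0=\varepsilon v$ with $|v|=1$. Regarding the maps as linear operators on measures,

$$2R=\{(1-\kappa)(1-TT_0)+(1+\kappa)(T_0-T)\}G. \tag{4.3}$$

Suppose that $\|R\|/(\varepsilon^3|\kappa-1|+|\eta|)\to0$ along a sequence. By compactness we may assume that all parameters converge, including $G\to G_*$ and $v\to v_*$. At the limit, $R=0$.

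*Case 1: $\varepsilon$ has a positive limit.* By (2.4) the limiting components are distinct, so (3.1) gives $\kappa\to1$ and $\eta\to0$. At $(\kappa,\xi)=(1,\xi_0)$,

$$\partial_\kappa R=\tfrac12(T_0^2-1)G=\tfrac12(e^{\xi_0}G_2-e^{-\xi_0}G_2).$$

For $\kappa=1$ we have $R=G_2-e^\xi T_0^{-1}G_2$. So $\partial_\xi R$ is the map $\eta\mapsto D_\eta G_2$ composed with a linear isomorphism. By Lemma 4,

$$\text{the derivative of }R\text{ at the true value is injective.} \tag{4.4}$$

Apply this at the limit. Since $R$ always vanishes at $(\kappa,\eta)=(1,0)$ and its derivative is jointly continuous, eventually $\|R\|\ge c(|\kappa-1|+|\eta|)$. This is a contradiction.

*Case 2: $\varepsilon\to0$.* In the limit (4.3) reads $G_*=e^\eta G_*$, so $\eta\to0$ by (2.4). At $\xi_0=\eta=0$ the derivative of $R$ in $\eta$ is $\eta\mapsto-D_\eta G_*$, whatever the value of $\kappa$. Hence

$$R=R|_{\eta=0}-D_\eta G_*+o(|\eta|).$$

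At $\eta=0$ the maps belong to one flow, and

$$2R|_{\eta=0}=\{(1-\kappa)(1-e^{(1+\kappa)\varepsilon v})+(1+\kappa)(e^{\varepsilon v}-e^{\kappa\varepsilon v})\}G.$$

In the Taylor expansion in $\varepsilon$, the terms of order zero, one and two cancel. The cubic term is $\kappa(\kappa^2-1)\varepsilon^3D_v^3G/6$. The fourth derivative is smooth in $\kappa$ and vanishes at $\kappa=1$, so the remainder is $O(|\kappa-1|\varepsilon^4)$. Therefore

$$R=\frac{\kappa(\kappa^2-1)}{12}\,\varepsilon^3D_{v_*}^3G_*-D_\eta G_*+o(\varepsilon^3|\kappa-1|+|\eta|).$$

Since $\kappa$ is bounded away from zero, Lemma 4 again gives a contradiction. □

**Proof of Lemma 4.** If $D_\eta G=0$, then $\eta G$ is a constant multiple of Lebesgue measure. The constant is zero because $G$ is finite and $\eta$ grows at most linearly. As $G$ has no atoms, $\eta=0$.

For the second assertion, choose a nonconstant orbit $\chi(u)=e^{uv}(x_0)$ whose range has positive $G$-mass. This range is the line or an open half-line. Let $p$ be the restriction of $G$ to it, expressed in the coordinate $u$.

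In this coordinate $e^v$ is the unit translation, $D_v=-d/du$, and $D_\eta G$ becomes $-(ap)'$ with $a=(\eta/v)\circ\chi$. The function $a$ has the form $c_1+c_2u$ if $v$ is constant, and $c_1+c_2e^{-v_2u}$ otherwise. It is thus constant or strictly monotone.

If either of the two distributions in the lemma equals $D_\eta G$, one integration gives

$$k*p=ap+c_0\,du,$$

where $k$ is the indicator of $[-1,1]$ in the first case and $\delta_0''$ in the second.

Convolve with a smooth, compactly supported probability density $f$. The function $f*k*p$ is integrable. On a suitable half-line $|a(u)|\le C(1+|u|)$, and far out on it

$$\frac{|c_0|}{1+|y|}\le|f*k*p|(y)+C'(f*p)(y).$$

Hence $c_0=0$, and $f*(ap)$ is integrable. Since $a$ has constant sign near each of $\pm\infty$, Tonelli's theorem gives $\int|a|\,dp<\infty$.

Let $\mathcal F$ denote the Fourier transform. Then $\mathcal F(ap)=\mathcal Fk\cdot\mathcal Fp$, where $\mathcal Fk(\omega)$ is $2\sin\omega/\omega$ or $-\omega^2$. The image of $(ap)\otimes p$ under $(u,u')\mapsto u-u'$ has the real transform $\mathcal Fk\,|\mathcal Fp|^2$, so it is symmetric. Consequently

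$$\iint\operatorname{sign}(u-u')\{a(u)-a(u')\}\,dp(u)\,dp(u')=0 .$$

As $p$ is nonzero and atomless, $a$ cannot be strictly monotone. So $a$ is constant. But then $\mathcal Fk$ is constant near zero, which is false. □

## 5 Asymptotic normality of the estimate

We add one assumption to those of Section 4.

- The true value $\beta_0$ is an interior point of $I\times\Theta$.

The interval $I$ may contain $1$ in its interior, so $r_0=0$ is allowed. With $\dot R=\nabla R(\beta_0)$, define

$$H=\big(\langle\dot R_k,\dot R_l\rangle\big)_{k,l\le3},\qquad U_j(x)=\int\zeta_j(x,y;\beta_0)\,(K_h*\dot R)(y)\,w(y)\,dy,$$

and $\Sigma=\sum_j\alpha_j^{-1}\operatorname{Cov}_{F_j}U_j(X)$.

**THEOREM 4.** *Under the above assumptions, $H$ and $\Sigma$ are positive definite and*

$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,H^{-1}\Sigma H^{-1}).$$

The shape need not have a density, and no rank condition is assumed.

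**Proof of Theorem 4.** The matrix $H$ is positive definite by (4.4). By Theorem 3, $\hat\beta$ is eventually interior, so $\langle\nabla\hat R(\hat\beta),\hat R(\hat\beta)\rangle=0$. From (4.2) and consistency,

$$\nabla\hat R(\hat\beta)=\dot R+o_P(1),\qquad \hat R(\hat\beta)=\hat R(\beta_0)+\dot R^{T}(\hat\beta-\beta_0)+o_P(|\hat\beta-\beta_0|).$$

Both $\|\hat R(\beta_0)\|$ and $|\hat\beta-\beta_0|$ are $O_P(n^{-1/2})$. Hence

$$\hat\beta-\beta_0=-H^{-1}\sum_j\int U_j\,d(\hat F_j-F_j)+o_P(n^{-1/2}).$$

The $U_j$ are bounded, and the central limit theorem gives the stated limit.

Suppose that $\lambda^T\Sigma\lambda=0$, and put $f=K_h*\{w\,(K_h*\lambda^T\dot R)\}$. This function is real analytic and vanishes at infinity. By (4.1), the functions $\lambda^TU_0$ and $\lambda^TU_1$ are linear combinations of $f$ and $f\circ T_{\theta_0}$, with a coefficient matrix of determinant $\tau_0$.

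Each $\lambda^TU_j$ is constant $F_j$-almost everywhere, hence on an uncountable set. It is therefore constant everywhere, and the constant is zero. Thus $f=0$, so $\lambda^T\dot R=0$ and $\lambda=0$. □

## 6 Testing hypotheses

Complete linkage, $H_0:r=0$, can now be tested from one marker. Estimate $H$ and $\Sigma$ by substituting $\hat\beta$ and the empirical measures. These estimates are consistent by (4.2) and the law of large numbers. Let $\hat\sigma^2$ be the first diagonal entry of $\hat H^{-1}\hat\Sigma\hat H^{-1}$, and reject when

$$n^{1/2}(\hat\tau-1)>\hat\sigma z_{1-\alpha},$$

where $z_{1-\alpha}$ is the standard normal quantile. Under the assumptions of Theorem 4, this test has asymptotic level $\alpha$ and is consistent against each $r>0$.

Lemma 1 also bears on tests of shape invariance. If $r>0$ and $|\theta_2|\ne1$, then $F_1$ is never an affine image of $F_0$. A difference in shape between marker classes may therefore be due entirely to recombination.

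We finally consider small effects. Lemma 4, (2.4) and compactness give $\|\Delta\|\ge c\varepsilon$. So the presence of a linked QTL can be detected from $\|\hat F_1-\hat F_0\|$ once $n\varepsilon^2\to\infty$. Measuring its distance takes many more observations. We assume the following.

- $\bar r\in(0,1/2)$ is fixed.
- $\mathcal G$ is a weakly compact set of atomless laws. It contains all equally weighted mixtures of two normal laws with means in $[-1,1]$ and standard deviations in $[1/2,2]$.

Let $\mathcal P_\varepsilon$ be the set of models (2.1) with $r\le\bar r$, $\theta_2>0$, $G_1\in\mathcal G$ and effect size in $[\varepsilon/2,\varepsilon]$.

**THEOREM 5.** *There are $c,C>0$ such that, for all $n$ and $0<\varepsilon\le1/20$,*

$$c\min\Big(1,\frac1{\sqrt n\,\varepsilon^3}\Big)\le\inf_{\tilde r}\sup_{\mathcal P_\varepsilon}E|\tilde r-r|\le C\min\Big(1,\frac1{\sqrt n\,\varepsilon^3}\Big),$$

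*where the infimum is over all estimators. The estimator (2.3) attains the upper bound without knowledge of $\varepsilon$.*

**Proof of Theorem 5.** Put $\bar\tau=1/(1-2\bar r)$. The upper bound follows from Theorem 3 and the boundedness of $\hat r$, taking $I\supset[1,\bar\tau]$ and letting $\Theta$ contain all effects of size at most $1/20$.

For the lower bound we match moments of mixing distributions, a standard device for mixtures (see Heinrich and Kahn, 2018). Fix an affine function $v$ with $|v|=1$, and let $g_t$ be the density of $e^{tv}N(0,1)$. For $1/\bar\tau\le\kappa\le1$, consider the model with $\tau=\kappa\bar\tau$, with $T_\theta=e^{\kappa\varepsilon v}$, and with $G_1$ of density

$$\tfrac12(g_{\varepsilon z_+}+g_{\varepsilon z_-}),\qquad z_\pm=\tfrac12\big(1-\kappa\pm\sqrt{1-\kappa^2}\big).$$

This law belongs to $\mathcal G$. Class $j$ has density $f_{j,\kappa}=Eg_{\varepsilon Z}$, where

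$$2Z-1=\kappa W_j+\sqrt{1-\kappa^2}\,W$$

and $W_j,W$ are independent signs with $EW_j=(2j-1)/(\kappa\bar\tau)$ and $EW=0$. We have $|Z|\le2$, and the first two moments of $Z$ do not depend on $\kappa$.

For $\phi\in C^3[-2,2]$ it follows that

$$|E_\kappa\phi(Z)-E_1\phi(Z)|\le C(1-\kappa)\sup|\phi'''|. \tag{6.1}$$

To see this, subtract the quadratic Taylor polynomial of $\phi$ at zero. The left side is unchanged, and $\phi,\phi',\phi''$ become bounded by $C\sup|\phi'''|$. The average $\{\phi(a+\sigma)+\phi(a-\sigma)\}/2$ has derivative in $\sigma^2$ bounded by $\sup|\phi''|/2$. The probabilities of $W_j$ have bounded derivatives in $\kappa$. Hence $|dE_\kappa\phi(Z)/d\kappa|\le C\sup|\phi'''|$, which proves (6.1).

Apply (6.1) to $\phi(z)=g_{\varepsilon z}(x)$. We obtain

$$\int\frac{(f_{j,\kappa}-f_{j,1})^2}{f_{j,1}}\le C(1-\kappa)^2\varepsilon^6\int\frac{\sup_{|t|\le1/10}|\partial_t^3g_t(x)|^2}{\inf_{|t|\le1/10}g_t(x)}\,dx .$$

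The last integral is finite, because the variances of these normal densities lie in $[e^{-1/5},e^{1/5}]$ and $2e^{-1/5}>e^{1/5}$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence and is additive over observations. By Pinsker's inequality, the laws $P_\kappa$ of the whole data set satisfy

$$\mathrm{TV}(P_\kappa,P_1)\le C(1-\kappa)\sqrt n\,\varepsilon^3. \tag{6.2}$$

Choose $1-\kappa=c_1\min(1,n^{-1/2}\varepsilon^{-3})$, with $c_1\le\min(2\bar r,1/2)$ so small that (6.2) is at most $1/2$. Both models lie in $\mathcal P_\varepsilon$, and their recombination fractions differ by $\delta=(1-\kappa)/(2\kappa\bar\tau)$. The two risks of any estimator have sum at least $\delta\{1-\mathrm{TV}(P_\kappa,P_1)\}\ge\delta/2$. □

The choice $\kappa=1/\bar\tau$ in (6.2) gives $r=0$. Thus, when $n\varepsilon^6\to0$, no test of complete linkage valid for all shapes in $\mathcal G$ has asymptotic power above its level against the normal model with $r=\bar r$. This holds for every direction $v$ of the effect, whether in location, in scale or in both.

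## 7 Discussion

With positive scale, shape invariance determines the recombination fraction for every atomless shape. The practical value of this fact is limited by Theorem 5. Samples of order $\varepsilon^{-2}$ suffice to detect a gene, while order $\varepsilon^{-6}$ is needed in the worst case to measure its distance from one marker. The method is therefore suited to major genes or very large samples.

Lemma 1 and Proposition 1 use only distances between observations. Their proofs apply unchanged to multivariate traits whose genotype distributions differ by a similarity, with the similarity ratio in place of $|\theta_2|$. General affine maps in higher dimension are not covered, nor is the intercross with three genotypes.

For unequal rates, Example 1 shows that self-similar laws obstruct identification when the support is bounded on at least one side. We have not classified all such obstructions. We also make no claim that (2.3) has the smallest asymptotic variance. The choice of $h$ and $w$, the behaviour in small samples, and dependence between relatives remain to be studied.

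## REFERENCES

Anderson N.H., Hall P. and Titterington D.M. (1994). Two-sample test statistics for measuring discrepancies between two multivariate probability density functions using kernel-based density estimates. *J. Multivariate Anal.* **50**, 41–54.

Blanchard G., Flaska M., Handy G., Pozzi S. and Scott C. (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electron. J. Statist.* **10**, 2780–2824.

Chen X., Hu Y. and Lewbel A. (2008). Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Econom. Lett.* **100**, 381–384.

Chen X., Hu Y. and Lewbel A. (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. *Statist. Sinica* **19**, 949–968.

Doerge R.W., Zeng Z.-B. and Weir B.S. (1997). Statistical issues in the search for genes affecting quantitative traits in experimental populations. *Statist. Sci.* **12**, 195–219.

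Gassiat E. and Rousseau J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* **22**, 193–212. Earlier version: arXiv:1302.2345.

Härdle W. and Marron J.S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18**, 63–89.

Heinrich P. and Kahn J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Jochmans K., Henry M. and Salanié B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* **33**, 610–635.

Massart P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

San Cristobal-Gaudy M. and Gijbels I. (n.d.). A semiparametric mixture model with application in genetics. Manuscript, INRA and Institut de Statistique, Université Catholique de Louvain.

Zhang Q., Tian Q. and Li P. (2026). Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

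Zou F., Fine J.P. and Yandell B.S. (2002). On empirical likelihood for a semiparametric mixture model. *Biometrika* **89**, 61–75.
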